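# Error Correcting Output Codes of Kernel Machines Need Nearly Quadratic Length

Claude

*Autonomous unpublished manuscript*

***Abstract*—An error correcting output code (ECOC) reduces a problem with $Q$ classes to $S$ binary problems. It is widely held that the code hardly matters when the binary learners are well tuned kernel machines. We show that in the worst case it matters exponentially. Consider linearly separable problems with margin $1/\mathrm{poly}(Q)$, which the all-pairs code learns from polynomially many examples. We prove that, up to polylogarithmic factors, no shorter code of support vector machines does so. With $S\le Q^{2-\epsilon}$ columns, $\exp(\Omega(Q^{\epsilon/6}))$ examples are needed. This holds for all uniformly continuous kernels, all regularization parameters and all decoders, even if the outputs are read with exponentially fine precision and the whole scheme, of polynomial description length, is selected after seeing the data. We also show that with unlimited data the best possible decoder of a short code can have error $1/5$, unless the regularization parameter is exponentially small.**

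***Index Terms*—Error correcting output codes (ECOC), kernel machines, lower bounds, model selection, support vector machines.**

## I. Introduction

Error correcting output codes [7], [1] solve a problem with $Q$ classes by training $S$ binary classifiers independently and decoding the vector of their outputs. The codes in common use range from length $O(\log Q)$, through one-versus-all with $S=Q$, to all-pairs with $S=Q(Q-1)/2$.

For linear classifiers the choice clearly matters. If a linear multiclass rule separates the data, then any two classes are linearly separable, but one class need not be separable from the rest. Kernels are thought to remove this difference. Passerini, Pontil, and Frasconi [14] found one-versus-all competitive with more elaborate codes. They attributed this to the flexibility of Gaussian support vector machines (SVMs), and advised against complex codes in the absence of prior knowledge. Rifkin and Klautau [16] defended the same position at length.

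In this paper we ask whether a good kernel, a good decoder and well chosen hyperparameters can make up for a short code. We consider problems that are linearly separable with margin $1/\mathrm{poly}(Q)$. Both all-pairs and the jointly trained SVM [3] learn them from polynomially many examples. We show that an ECOC of kernel machines can do so only if it is almost as long as all-pairs. We treat in turn the two issues studied in [14], decoding and model selection.

The decoder of [14] is derived from the assumption that the vector of margins retains all the information about the class. We show that, for every code that is shorter than all-pairs by a polylogarithmic factor, this assumption fails on some separable problem, even with unlimited data. The class is a function of the input, yet every decoder has error at least $1/5$.

For model selection, [14] tunes independently trained machines by a common multiclass criterion. We show that no criterion removes the obstruction. Given exponentially many candidate schemes, each with its own short code, kernels, regularization parameters and decoder, there is one separable problem on which all of them fail together.

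The closest earlier lower bounds are those of Daniely, Sabato, and Shalev-Shwartz [6]. They proved that randomly assigned codes fail when $Q$ exceeds roughly $S$ times the VC dimension of the binary classifiers, and noted that they had no such result for length $\Omega(Q)$. They also showed that one-versus-all needs $\widetilde\Omega(dQ)$ features to represent linear rules in $\mathbb R^d$. These bounds concern what the signs of the classifiers can represent. With real outputs, one-versus-all represents every linear rule, so a lower bound must depend on how the machines are trained. Long and Servedio [13] and Zhang and Agarwal [20] studied which training losses succeed on separable problems. The latter repaired one-versus-all by using piecewise linear scores, which do not form a linear space. Beygelzimer *et al.* [2] gave a kernel that turns margin $\gamma$ into one-versus-all margin $\exp(-\widetilde O(\min\{Q\log^2(1/\gamma),\gamma^{-1/2}\log Q\}))$. Our results show that no kernel or decoder avoids an exponential cost. The consistency theory of output codes [15], [12] concerns the limit in which the binary problems are solved exactly, and does not address this cost.

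Our proofs borrow two ideas. Hiding a relevant feature by matching moments near a separating hyperplane is due to Dagan and Feldman [4], who used it against nonadaptive statistical queries. That kernels in high dimension act like low-degree polynomials plus a ridge term is familiar from [5], [8]. Moment matching alone cannot defeat an SVM, which does learn halfspaces. The new step is to show that one machine can look beyond low moments at only polylogarithmically many of the $\Theta(Q^2)$ boundaries between classes.

Section II fixes the setting. Sections III and IV state the results on decoding and on model selection. Section V describes the hard problems, and the Appendix contains the proofs.

## II. Background on ECOC of Kernel Machines

### A. Problems and Kernels

Let $X$ be the unit sphere of the sequence space $l_2$, and identify $\mathbb R^d$ with the span of the first $d$ coordinates. A *problem* is a finitely supported distribution on $X\times\{1,\dots,Q\}$. It is *$\gamma$-separable* if there are vectors $w_1,\dots,w_Q$ of norm at most one such that, almost surely,

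$$\langle w_y-w_q,x\rangle\ge\gamma\qquad\text{for all }q\ne y .$$

A *kernel* is a positive semidefinite, uniformly continuous function $K$ on $X\times X$ with $K(x,x)\le1$. It is a *dot product kernel* if

$$K(x,x')=\sum_{j\ge0}a_j\langle x,x'\rangle^j,\qquad a_j\ge0,\quad\sum_ja_j\le1. \tag{1}$$

By Schoenberg's theorem [17], every kernel that depends only on $\langle x,x'\rangle$ has this form. Examples are normalized polynomial kernels, and Gaussian and Laplace kernels of any width.

### B. Training and Decoding

Let $\mathbf M=(m_{qs})\in\{-1,0,1\}^{Q\times S}$ be the coding matrix. With unlimited data, the $s$th machine $f_s$ minimizes

$$\mathbb E\big[\,|m_{ys}|\,V_s(m_{ys}f(x))\big]+\lambda_s\|f\|_{K_s}^2 . \tag{2}$$

Each $V_s$ may be the hinge loss $|1-t|_+$, its square, the square loss $(1-t)^2$, or the logistic loss $\log(1+\exp(-t))$. As in [14], any bias term is part of the kernel.

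Given $\ell$ independent examples, the $s$th SVM is $f_s=\sum_i\alpha_im_{y_is}K_s(x_i,\cdot)$, where $\alpha$ maximizes

$$\sum_i\alpha_i-\tfrac12\|f_s\|_{K_s}^2,\qquad 0\le\alpha_i\le C_s. \tag{3}$$

The sums run over the examples with $m_{y_is}\ne0$. For dot product kernels we also allow $C_s=\infty$, with $f_s=0$ if (3) is unbounded.

A *decoder* is any measurable map $h:\mathbb R^S\to\{1,\dots,Q\}$. A real number of infinite precision can encode the whole input, so we let the decoder read $\mathbf f=(f_1,\dots,f_S)$ at a precision $\delta\in(0,1/4]$. The error is

$$\mathrm{err}=\Pr[\,h(\mathbf f(x)+\delta\zeta)\ne y\,],$$

where $\zeta$ is independent and uniform on $[-1,1]^S$. Our bounds depend on $\delta$ only through $\log(1/\delta)$. We shall often use the fact that the laws of $\mathbf a+\delta\zeta$ and $\mathbf a'+\delta\zeta$ are at total variation distance at most

$$\|\mathbf a-\mathbf a'\|_1/(2\delta). \tag{4}$$

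The following standard fact is the benchmark.

*Proposition 2.1:* On a $\gamma$-separable problem, all-pairs with the linear kernel, the hinge loss and Hamming decoding has error at most $4Q^2\lambda/\gamma^2$ when trained by (2) with $\lambda_s=\lambda$. It has expected error at most $4Q^2/(\gamma^2\ell)$ when trained by (3) with $C_s=\infty$.

Throughout, $c>0$ is a sufficiently small absolute constant. Constants in $O(\cdot)$ are absolute and do not depend on $c$.

## III. Decoding With Unlimited Data

Our first result shows that the margins of a short code can lose a constant amount of information about the class.

*Theorem 3.1:* Let $\lambda\in(0,1/4]$ and $\Lambda=\log(Q/(\lambda\delta))$, and suppose that

$$S\le cQ^2/\Lambda^6 .$$

For every coding matrix with $S$ columns, all kernels $K_s$, all losses $V_s$ as above and all $\lambda_s\ge\lambda$, there is a $Q^{-7}$-separable problem on which the machines (2) have $\mathrm{err}\ge1/5$ under every decoder. For dot product kernels the problem has dimension $O(\Lambda)$.

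The theorem is proved in the Appendix. We note some consequences.

- **Optimal length**
  Take $\lambda=\delta=Q^{-17}$. All-pairs has error at most $4/Q$ on every $Q^{-7}$-separable problem. The shortest code that keeps the error below $1/5$ on all these problems therefore has length between $\Omega(Q^2/\log^6Q)$ and $Q^2/2$.

- **Learned decoders**
  The decoder may depend on the problem. The theorem thus covers loss-based decoding, the fitted sigmoids of [14], and the learned map from codewords to classes proposed there as future work.

- **Codes of linear length**
  For one-versus-all, or the dense codes with $3Q$ columns used in [14], worst-case error below $1/5$ requires $\lambda\delta\le\exp(-\Omega(Q^{1/6}))$. Yet the $Q$ linear functions $\langle w_q,x\rangle$ classify perfectly. The loss is caused by independent training.

## IV. Model Selection With Finite Samples

We now remove the restriction on regularization and allow the code to depend on the data. A *scheme* consists of a coding matrix, kernels $K_s$, constants $C_s$ and a decoder. Its machines are trained by (3).

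*Theorem 4.1:* Let $B\ge Q^2$ be an integer, let $\ell\ge(BQ^3)^6$ and $\Lambda=\log(\ell/\delta)$, and suppose that

$$Q+S\le cQ^2/\Lambda^6 .$$

For every family of at most $2^B$ schemes with at most $S$ columns, there is a $Q^{-7}B^{-1/2}$-separable problem with the following property. With probability at least $0.99$ over a sample of size $\ell$, every scheme of the family has

$$\mathrm{err}\ge\frac{cQ}{(Q+S)\,\Lambda^9}. \tag{5}$$

For dot product kernels the problem has dimension at most $\ell^3+5B$.

All the schemes fail on the same sample, so it is irrelevant how one of them is selected. One may use the leave-one-out bound of [14], cross-validation, or the true error. The family may consist of all schemes that can be written with $B$ bits in a fixed format. For large $Q$, the value $B=Q^4$ suffices for an arbitrary coding matrix, a Gaussian width, a constant $C_s$ and a sigmoid for each column, and a linear output layer, with $Q$ bits for each real parameter.

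*Corollary 4.1:* Fix $\epsilon\in(0,1]$ and an integer $a\ge2$. Consider any method that selects a scheme with at most $Q^{2-\epsilon}$ columns, written with $Q^a$ bits in a fixed format. Whenever

$$Q^{6a+18}\le\ell\le\delta\exp(cQ^{\epsilon/6}),$$

there is a $Q^{-7-a/2}$-separable problem on which the method has error at least $Q^{-3/2}$ with probability at least $0.99$. On the same problem, all-pairs has expected error at most $4Q^{a+16}/\ell$.

For codes of length $O(Q)$, (5) says more. Over an exponentially long range of sample sizes their worst-case error is $\Omega(1/\log^9(\ell/\delta))$, while that of all-pairs decreases as $1/\ell$.

## V. The Hard Problems

Both theorems use one arrangement of classes, a shifted version of the classical three-dimensional Voronoi diagram with quadratically many facets. Let $n=\lfloor Q/2\rfloor$. The hypotheses of both theorems force $n$ to be large. Fix an integer $L\le n^{5/2}$, offsets $\tau_q,\tau'_r\in\{1,\dots,n^5\}$ and signs $\chi_q\in\{-1,1\}$, for $1\le q,r\le n$.

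For each *pair* $e=(q,r)$, put $t_e=2n^5(r^2-q^2)+\tau_q+\tau'_r$. Define the *sites*

$$v(e,j,u)=(q,\;r,\;t_e+j,\;u)\in\mathbb Z^4,\qquad |j|\le L,\quad u=\pm1 .$$

The sites with given $e$ and $u$ form a *segment*. We assign to $v(e,j,u)$ the class

$$q\ \text{ if } j+\chi_qu/2>0,\qquad n+r\ \text{ otherwise}. \tag{6}$$

This labeling is linear. Consider the scores

$$\begin{aligned}
\sigma_q(v)&=2n^5(2qv_1-q^2)+v_3-\tau_q+\chi_qv_4/2,\\
\sigma_{n+r}(v)&=2n^5(2rv_2-r^2)+\tau'_r,
\end{aligned}$$

with $\sigma_Q=0$ if $Q$ is odd. At $v(e,j,u)$, subtract $2n^5r^2+\tau'_r$ from all scores. Class $q$ then scores $j+\chi_qu/2$, class $n+r$ scores $0$, and every other class scores at most $L-n^5\le-1$. So the class (6) wins by at least $1/2$.

Put

$$z(v)=\frac15\Big(1,\frac{v_1}n,\frac{v_2}n,\frac{v_3}{4n^7},v_4\Big),\qquad x(v,\xi)=\Big(z(v),\sqrt{1-\|z(v)\|^2}\;\xi\Big),$$

where $\xi$ is a random unit vector in further coordinates, independent of $v$. We have $\|z(v)\|\le1/2$, and each score is a linear function of $z(v)$ of norm at most $40n^7$. Hence every distribution on the sites gives a problem with margin $1/(80n^7)\ge Q^{-7}$.

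The argument runs as follows. The noise $\xi$ makes each machine behave like a low-degree polynomial in $v$. Along a segment where this polynomial crosses no breakpoint of the loss, the optimality condition involves only low moments of the data. For suitable offsets, a polynomial has such crossings on very few segments. On all the others we can move mass to the decisive sites $j=0$ without changing the machine.

## VI. Conclusion

Among output codes of independently trained kernel machines, all-pairs has essentially the least length that suffices to learn linearly separable problems efficiently. Neither the kernel, nor the decoder, nor model selection can replace the missing columns.

These are worst-case results for many classes, and we have not optimized the exponents. They do not conflict with the experiments of [14] and [16], but they show that those findings do not extend to a general guarantee. It remains open whether (5) can be raised to a constant, and whether uniform continuity of the kernels can be dropped. Methods that reweight individual examples adaptively, such as boosting, are not covered.

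## Appendix

We first prove four lemmas. In the first, signs take values in $\{-1,0,1\}$.

*Lemma 1.1:* Let $2D(2L+1)\le n^{5/2}$ and $k_0=\binom{2D+3}{3}$. The offsets can be chosen so that every polynomial of degree at most $2D$ in three variables has nonconstant sign on at most $(17k_0)^2$ of the sets $I_e=\{(q,r,t_e+j):|j|\le L\}$.

*Proof:* Choose the offsets independently and uniformly. Whatever their values, all the $I_e$ lie in a fixed set of at most $3n^7$ points. A family of $N$ linear functionals on $\mathbb R^{k_0}$ has at most $\sum_{i\le k_0}2^i\binom Ni\le(2N+1)^{k_0}$ sign patterns. It therefore suffices to consider $n^{8k_0}$ fixed polynomials, one for each pattern on that set.

Fix one of them, and call $e$ *bad* if its sign on $I_e$ is not constant. Its restriction to the line $(q,r,\cdot)$ is then nonzero and has a root within distance $L$ of $t_e$. This happens for at most $2D(2L+1)\le n^{5/2}$ values of $t_e$.

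View the pairs as the edges of a complete bipartite graph, and take a forest with $k$ edges. Reveal the offsets from the roots outward. Each edge brings a new uniform offset, so all $k$ edges are bad with probability at most $n^{-5k/2}$. There are at most $n^{2k}$ such forests. For $k=17k_0$, the union bound over polynomials and forests gives $n^{8k_0-k/2}<1$.

Hence, for some offsets, the bad edges of each polynomial have a spanning forest with fewer than $17k_0$ edges. A component whose spanning tree has $k_i$ edges has at most $k_i^2$ edges, and the claim follows. □

A *polynomial machine of order $(D,k)$* consists of a column $(m_y)\in\{-1,0,1\}^Q$, a number $b$, a positive semidefinite matrix $G$ indexed by the sites, a positive function $\omega$ on the sites, and a continuous nondecreasing function $\pi:\mathbb R\to\mathbb R$. We require that $\omega$ and each $G(\cdot,v')$ be polynomials of degree at most $D$. We also require that, for some $\kappa_1\le\kappa_2$, the function $\pi$ be a polynomial of degree at most $k$ on each of $(-\infty,\kappa_1]$, $[\kappa_1,\kappa_2]$ and $[\kappa_2,\infty)$.

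Given weights $\mu(v,y)\ge0$, the *output* of the machine is the function $g$ on the sites that satisfies

$$g=b+\sum_{v,y}\mu(v,y)\,m_y\,\pi\big(\omega(v)(1-m_yg(v))\big)\,G(v,\cdot). \tag{7}$$

It exists and is unique. Indeed, write $G(v,v')=\langle\phi(v),\phi(v')\rangle$ and $g=b+\langle w,\phi\rangle$, and let $\Pi'=\pi$. Then (7) is the stationarity condition of the strongly convex function

$$\tfrac12\|w\|^2+\sum_{v,y}\mu(v,y)\,\Pi\big(\omega(v)(1-m_yg(v))\big)/\omega(v).$$

We say that $g$ *cuts* the pair $e$ if one of the four functions $\omega(1\pm g)-\kappa_i$ has nonconstant sign on one of the two segments of $e$. A function $\psi$ on $\{-L,\dots,L\}$ is *$R$-null* if $\sum_j\psi(j)j^i=0$ for $i=0,\dots,R$.

*Lemma 1.2:* Take the offsets of Lemma 1.1, and let $R=(2k+1)D$. The output $g$ of a polynomial machine of order $(D,k)$ cuts at most $\Gamma=8(17k_0)^2=O(D^6)$ pairs. Moreover, suppose that $\mu'\ge0$ is obtained by adding $R$-null functions to the weights $\mu(\cdot,y)$ along segments of pairs that $g$ does not cut. Then the output for $\mu'$ is also $g$.

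*Proof:* For the first claim, apply Lemma 1.1 to the four polynomials with $u=1$ and with $u=-1$. Along a segment of an uncut pair, the argument of $\pi$ in (7) stays in one of the three intervals. The factor multiplying $\mu(v,y)$ is thus a polynomial in $j$ of degree at most $2Dk+D$. Hence $g$ satisfies (7) for $\mu'$ as well. □

Part (a) of the next lemma adapts Špalek's construction [18]. Part (b) is the classical pigeonhole solution of the Prouhet–Tarry–Escott problem [10, Ch. XXI].

*Lemma 1.3:* Let $R\ge2$. There is an $R$-null function $\psi$, supported on $\{0,\dots,L\}$ and with $\psi(0)=1$, of each of the following kinds:

(a) $L=100R^2$ and $\sum_{j\ge1}|\psi(j)|\le1.06$;

(b) $L=O(R^2\log R)$ and $\psi$ takes values in $\{-1,0,1\}$.

*Proof:* (a) On the $R+1$ nodes $1$ and $100i^2$, $1\le i\le R$, let $-\psi$ be the Lagrange weights for evaluation at $0$. The weight at $1$ is $\prod_i(1-1/(100i^2))^{-1}\le1.02$. The weight at $100i^2$ has modulus

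$$\frac1{100i^2-1}\cdot\frac{2(R!)^2}{(R-i)!\,(R+i)!}\le\frac2{99\,i^2},$$

and these bounds sum to less than $0.04$.

(b) The power sums of orders $0,\dots,R$ of the $2^{L+1}$ subsets of $\{0,\dots,L\}$ form at most $(L+2)^{(R+1)^2}$ distinct vectors. For a suitable $L=O(R^2\log R)$, two subsets have the same vector. Take the difference of their indicators, translate its first nonzero value to $0$, and adjust the sign. □

*Lemma 1.4:* To each $K$ in a finite family of kernels one can assign a dot product kernel $K^*$ with the following property. For every finite set $Z\subset X\cap\mathbb R^d$ and every $\eta>0$, there is a linear isometry $U:\mathbb R^d\to l_2$ such that $|K(Ux,Ux')-K^*(x,x')|\le\eta$ for all $x,x'\in Z$ and all $K$ in the family. If $K$ is a dot product kernel, then $K^*=K$.

*Proof:* Let $U$ be Haar distributed on $SO(N)$, $N\ge3$. For unit vectors of $\mathbb R^N$ we have $\mathbb E\,K(Ux,Ux')=k_N(\langle x,x'\rangle)$ for some function $k_N$. The $k_N$ are bounded and equicontinuous on $[-1,1]$. So they converge uniformly along a subsequence, which we take to be common to the family. The limit defines a positive semidefinite $K^*$ on $X$, which has the form (1) by Schoenberg's theorem.

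A function on $SO(N)$ that is $1$-Lipschitz in the Hilbert–Schmidt metric has variance $O(1/N)$ [9]. Being bounded and uniformly continuous, $K$ is a uniform limit of Lipschitz functions. Hence $K(Ux,Ux')\to K^*(x,x')$ in probability along the subsequence. A union bound finishes the proof. □

Lemma 1.4 reduces both theorems to dot product kernels. Construct the hard problem for the kernels $K^*$ and map it by $U$, which preserves the margin. By strong convexity, the values of a machine on a finite set depend continuously on the Gram matrix of that set when $\lambda_s>0$ or $C_s<\infty$. For dot product kernels they are not changed by $U$ at all. There are finitely many samples of size $\ell$. So by (4), all errors change by arbitrarily little, uniformly in the decoder. The proofs below leave room for this change, and from now on all kernels have the form (1).

***Proof of Proposition 2.1:*** The function $\langle w_q-w_r,x\rangle/\gamma$ separates classes $q$ and $r$ with margin $1$ and has squared norm at most $4/\gamma^2$. Under (2), the machine for these classes thus has hinge risk at most $4\lambda/\gamma^2$. The probability of an example of class $q$ or $r$ with margin at most $1/2$ is then at most $8\lambda/\gamma^2$.

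Under (3) with $\ell+1$ examples, $\sum_i\alpha_i=\|f_s\|^2\le4/\gamma^2$. The leave-one-out margin of example $i$ is at least $1-\alpha_i$, by [11] or [14, Lemma 1.1]. So at most $8/\gamma^2$ of these margins are at most $1/2$. By exchangeability, the probability above has expectation at most $8/(\gamma^2\ell)$.

Hamming decoding is correct whenever the true class wins all its comparisons. Summing over the machines gives the result. □

***Proof of Theorem 3.1:*** Put

$$\eta=\Big(\frac{\lambda\delta}{400S}\Big)^4,\quad D=\lceil\log_2(2/\eta)\rceil,\quad d=\lceil32\log(4/\eta)\rceil,\quad r_0=2/\sqrt\lambda .$$

Both $D$ and $d$ are $O(\Lambda)$. Let $\xi$ be uniform on $\{\pm d^{-1/2}\}^d$, and let all $\chi_q=1$.

*Step 1: The losses.* Each loss $V$ is within $\eta$ on $[-r_0,r_0]$ of a convex $C^1$ function $W$ whose derivative consists of at most three polynomial pieces of degree at most $k=O(\Lambda^2)$. For the two quadratic losses take $W=V$. For the hinge loss take $W(1)=0$ and $W'(t)=-\min\{1,|1-t|_+/\eta\}$.

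For the logistic loss put $\eta'=\eta/r_0^2$ and $T=\log(1/\eta')$. The function $V''$ is analytic and bounded on the strip $|\mathrm{Im}\,t|\le1$. By Bernstein's theorem [19, Th. 8.2], polynomials of degree $k$ approximate it on $[-T,T]$ with error $O(T(1+1/T)^{-k})$. So some polynomial $P$ of degree $O(T^2)$ has error at most $\eta'$. Let $W''=P+\eta'\ge0$ on $[-T,T]$ and $W''=0$ elsewhere, and let $W,W'$ agree with $V,V'$ at $0$. Since $0\le V''(t)\le\exp(-|t|)$, we have $|W''-V''|\le2\eta'$. Hence $|W(t)-V(t)|\le\eta't^2\le\eta$ on $[-r_0,r_0]$.

Take $\psi$ and $L$ from Lemma 1.3(a), with $R=(2k+1)D$. Then $L=O(\Lambda^6)$ and $DL=O(Q^{7/3})$, so Lemma 1.1 applies. Fix its offsets.

*Step 2: The machines.* Fix a column and drop the index $s$. Let $\mu$ be any distribution on the labeled sites. The minimizer $f$ of (2) is unique, and hence invariant under sign changes of the coordinates of $\xi$. By the representer theorem and averaging, it lies in the span of the functions $K_v=\mathbb E_\xi K(x(v,\xi),\cdot)$. On this span, $f(x(v,\xi))=\langle f,K_v\rangle$. Write

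$$\langle K_v,K_{v'}\rangle=\sum_ja_j\,\mathbb E\,\langle x(v,\xi),x(v',\xi')\rangle^j=G(v,v')+G'(v,v'),$$

where $G$ collects the terms with $j\le D$. Both matrices are positive semidefinite. The odd moments of $\langle\xi,\xi'\rangle$ vanish, so no square roots remain in $G$, and $G(\cdot,v')$ is a polynomial of degree at most $D$. By Hoeffding's inequality,

$$G'(v,v)\le2^{-D}+\Pr[\,|\langle\xi,\xi'\rangle|>1/4\,]\le2^{-D}+2\exp(-d/32)\le\eta .$$

Let $\phi,\phi'$ be feature maps for $G,G'$. The values of $f$ are $\langle w,(\phi(v),\phi'(v))\rangle$, where $w$ minimizes the objective $F$ obtained by writing (2) in these features. Let $\tilde F$ be the objective with $W$ in place of $V$ and $0$ in place of $\phi'$. Its minimizer $\tilde w$ has second component zero. The function $g=\langle\tilde w,(\phi,\phi')\rangle$ is the output of the polynomial machine with matrix $G$, $b=0$, $\omega=1$ and $\pi(t)=-W'(1-t)/(2\lambda_s)$.

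The loss $V$ is $3r_0$-Lipschitz on $[-r_0,r_0]$. So on the ball of radius $r_0$,

$$|F-\tilde F|\le\eta+3r_0^2\sqrt\eta\le16\sqrt\eta/\lambda\le1 .$$

Since $F(0)\le1$ and $F\ge4$ on the boundary, both minimizers lie in this ball. Adding the two strong convexity inequalities gives $\lambda\|w-\tilde w\|^2\le16\sqrt\eta/\lambda$. Therefore

$$|f(x(v,\xi))-g(v)|\le4\eta^{1/4}/\lambda=\delta/(100S). \tag{8}$$

*Step 3: The distribution.* Let $\mu_0$ give mass $p\,|\psi(|j|)|$ to each site $v(e,j,u)$ with $j\ne0$, and no mass to the others. Normalization gives $p\ge1/(4.24\,n^2)$. Let $g_1,\dots,g_S$ be the outputs of the polynomial machines of Step 2 for $\mu_0$. The reflection $u\mapsto-u$ preserves $\mu_0$, its labels and each matrix $G$. By uniqueness, no $g_s$ depends on $u$.

Call a pair *free* if no $g_s$ cuts it. Since $S\Gamma\le n^2/10$, at least $0.9n^2$ pairs are free. For each free pair $e=(q,r)$ and all $j\ge0$, add mass $p\psi(j)$ at $v(e,j,1)$ and at $v(e,-j,-1)$. By (6), the former sites all have class $q$ and the latter all have class $n+r$. The result $\mu$ is nonnegative and has total mass one. By Lemma 1.2, the outputs for $\mu$ are still $g_1,\dots,g_S$.

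For a free pair, the sites $v(e,0,1)$ and $v(e,0,-1)$ have different classes, and each has mass $p$ under $\mu$. By (8) and (4), the decoder's inputs at these two sites are within total variation distance $0.01$. Its two error probabilities thus sum to at least $0.99$. Hence

$$\mathrm{err}\ge0.99\cdot0.9\,n^2p>0.21 .\qquad\square$$

***Proof of Theorem 4.1:*** Adding zero columns, we may assume that every scheme has $S$ columns. Take $B$ copies of the arrangement, with the vectors $z$ of different copies in orthogonal five-dimensional subspaces. Each copy has its own signs $\chi_q$. Concatenating the separating vectors and dividing by $\sqrt B$ gives margin $Q^{-7}B^{-1/2}$. Let $\xi$ be uniform on an orthonormal set of $\ell^3$ vectors.

Let $D_0$ be the least integer with $\eta:=4^{-D_0}\le\delta/(7\ell^4)$, and put $D=2D_0=O(\Lambda)$. Take $\psi$ and $L=O(\Lambda^3)$ from Lemma 1.3(b), with $R=3D$. Use the offsets of Lemma 1.1 in every copy.

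*Step 1: Reduction to polynomial machines.* With probability at least $1-1/\ell$ the training examples have distinct vectors $\xi$, and we assume this. Fix one SVM and discard the examples it ignores. Write $v_i$ for the sites of the others, $z_i=z(v_i)$, and $\bar m_i=\pm1$ for their binary labels. Put $A=\sum_{j\ge1}a_j$, and suppose first that $A>0$. Define

$$H_{ii'}=\bar m_i\bar m_{i'}(K(x_i,x_{i'})-a_0),\qquad b=a_0\sum_i\alpha_i\bar m_i .$$

The matrix $H$ is the sum of the positive semidefinite matrix with entries $\bar m_i\bar m_{i'}\sum_{j\ge1}a_j\langle z_i,z_{i'}\rangle^j$ and the diagonal matrix with entries

$$\nu(v_i)=\sum_{j\ge1}a_j(1-\|z_i\|^{2j})\in[3A/4,A].$$

The gradient of (3) at its maximizer $\alpha$ is $\mathbf 1-b\bar m-H\alpha$. Shrinking $\alpha$ is feasible, so $\alpha^\top H\alpha\le\sum_i\alpha_i$. This gives $\|\alpha\|_2\le2\sqrt\ell/A$ and $\|\alpha\|_1\le2\ell/A$. If $b\ne0$, some $i$ has $\alpha_i>0$ and $b\bar m_i>0$. The $i$th component of the gradient is then nonnegative. Since $|H_{ii'}|\le A$, it follows that $|b|\le1+2\ell$. Let $\tilde b$ be a nearest multiple of $\eta$ to $b$.

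Next, $A/\nu(v)=\sum_{i\ge0}\beta_i\|z(v)\|^{2i}$, where $\beta_i\in[0,1]$ is the probability that a walk from $0$ with step law $(a_j/A)_{j\ge1}$ visits $i$. Set

$$\omega(v)=\frac1A\sum_{i=0}^{D_0}\beta_i\|z(v)\|^{2i},\qquad G(v,v')=\sum_{j=1}^{D_0}a_j\langle z(v),z(v')\rangle^j .$$

Then $\omega\ge1/A$ and $0\le1/\nu-\omega\le\eta/A$, so $0\le1/\omega-\nu\le A\eta$. Let $\tilde H$ be the matrix $(\bar m_i\bar m_{i'}G(v_i,v_{i'}))$ plus the diagonal matrix with entries $1/\omega(v_i)$. We have $\tilde H\succeq(3A/4)I$, and the entries of $H-\tilde H$ have modulus at most $A\eta$.

Let $\tilde\alpha$ maximize $(\mathbf 1-\tilde b\bar m)^\top\tilde\alpha-\frac12\tilde\alpha^\top\tilde H\tilde\alpha$ over the box in (3). Adding the optimality inequalities of $\alpha$ and $\tilde\alpha$ yields

$$\tfrac{3A}4\|\alpha-\tilde\alpha\|_2\le\|(b-\tilde b)\bar m+(H-\tilde H)\alpha\|_2\le3\eta\,\ell^{3/2}.$$

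Put $g=\tilde b+\sum_i\tilde\alpha_i\bar m_iG(v_i,\cdot)$. At a test point whose $\xi$ does not occur in the sample,

$$|f(x(v,\xi))-g(v)|\le\eta+A\eta\|\alpha\|_1+A\|\alpha-\tilde\alpha\|_1\le7\ell^2\eta\le\delta/\ell^2 . \tag{9}$$

The optimality conditions for $\tilde\alpha$ read $\tilde\alpha_i=\pi(\omega(v_i)(1-\bar m_ig(v_i)))$, with $\pi(t)=\min\{|t|_+,C\}$. Moreover, $G$ vanishes between different copies. So on each copy, $g$ is the output of a polynomial machine of order $(D,1)$ whose weights are the sample counts. If $A=0$, then $f$ is a constant in $[-1,1]$, and the same conclusions hold with $G=0$ and $\omega=1$.

These polynomial machines depend on the sample only through their weights and through $\tilde b$, which has $\exp(O(\Lambda))$ possible values. Call a scheme, together with a value of $\tilde b$ for each column, an *ideal scheme*. Its outputs are those of the polynomial machines. Since $S\Lambda\le cB$, there are at most $4^B$ ideal schemes. A test point repeats a training $\xi$ with probability at most $\ell^{-2}$. By (9) and (4), the error of each scheme is therefore within $1/\ell$ of the error of some ideal scheme.

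*Step 2: A random problem.* Let $\mathcal E$ be the set of the $Bn^2$ pairs of all copies. Call $v(e,0,1)$ the *center* of $e$, and call $v(e,j,1)$, $j\ne0$, its *side sites*. There are $J=2L|\mathcal E|$ side sites. Put

$$p=\frac1{6J},\qquad\theta=\frac{n}{32\,\Gamma(S+n)},\qquad\Delta=\ell^{2/3}.$$

The hypotheses give $\theta n\ge24$ and $J\le BQ^3/20$. Hence $\ell^{1/3}\ge400J^2$ and $3\Delta\le p\ell$.

Make the following choices independently.

- The $Bn$ signs $\chi$ are uniform.
- Each pair is *active* with probability $\theta$. Let $\mathcal A$ be the set of active pairs.
- Each side site receives a mass $\rho_{e,j}$ uniform on $[2p,3p]$.

For a pair $e=(q,r)$ put $\psi_e(j)=\psi(\chi_qj)$, using the sign of its copy. By (6), the sites $v(e,j,1)$ with $\psi_e(j)\neq0$ all have the same class. For each active $e$, add mass $p\psi_e(j)$ at $v(e,j,1)$ for all $j$. This gives mass $p$ to the center, keeps all masses nonnegative, and preserves their sum, which is at most $1/2$. Put the remaining mass on one fixed *spare site* of the form $v(e,1,-1)$.

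*Step 3: The sample counts.* Let $N_{e,j}$ count the examples at the side sites. For active $e$, let $N_e$ count those at the center. For each inactive $e$, split off a separate part of mass $p$ from the spare site, and let $N_e$ count the examples in that part. The vector $N=(N_e)$ is then independent of $(\chi,\mathcal A,\rho)$. Define the *reduced counts*

$$\tilde N_{e,j}=N_{e,j}-N_e\,\psi_e(j)\,\mathbf 1\{e\in\mathcal A\},\qquad j\ne0 .$$

Call the sample *typical* if all $N_e$ and $N_{e,j}$ are within $\Delta$ of their means given the problem. By Hoeffding's inequality, this fails with probability at most $4J\exp(-2\ell^{1/3})\le1/\ell$. For a typical sample, $\tilde N$ lies in the set $\Omega$ of integer points of $[2p\ell-2\Delta,\,3p\ell+2\Delta]^J$, and $|\Omega|\le(p\ell+5\Delta)^J$.

Condition on $\chi$, on $\mathcal A$, and on a vector $N$ with all $|N_e-p\ell|\le\Delta$. The side counts are then multinomial with $\ell'=\ell-\sum_eN_e$ trials, where $\ell'\ge(1-p|\mathcal E|)(\ell-2|\mathcal E|\Delta)$. Their vector of probabilities is uniform on a cube of side $p/(1-p|\mathcal E|)$. The integral of any multinomial probability over the whole $J$-dimensional simplex is $\ell'!/(\ell'+J)!\le(\ell')^{-J}$. So each value of $\tilde N$ has conditional probability at most

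$$\Big(\frac{1-p|\mathcal E|}{p\ell'}\Big)^J\le(p\ell-\Delta)^{-J}\le\frac{\exp(72J^2\ell^{-1/3})}{|\Omega|}\le\frac2{|\Omega|}.$$

Consequently, for every event $\mathcal B$ determined by $(\chi,\mathcal A,N,\tilde N)$,

$$\Pr[\mathcal B\text{ and typical}]\le2\max_{N,\tilde N}\ \Pr_{\chi,\mathcal A}[\mathcal B]. \tag{10}$$

On the right, $N$ with all $|N_e-p\ell|\le\Delta$ and $\tilde N\in\Omega$ are held fixed, while $\chi$ and $\mathcal A$ have their original independent laws.

*Step 4: The machines see few signs.* Fix such $N$ and $\tilde N$, and an ideal scheme. For $\mathcal F\subseteq\mathcal A$, define weights $\mu_{\mathcal F}$ as follows. Put $\tilde N$ on the side sites and $\ell-\sum\tilde N_{e,j}$ on the spare site. Then add $N_e\psi_e(j)$ at $v(e,j,1)$ for all $e\in\mathcal F$ and all $j$. These weights are nonnegative because $3\Delta\le p\ell$, and $\mu_{\mathcal A}$ is the vector of sample counts.

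We compute the outputs for $\mu_{\mathcal A}$ while revealing little of $(\chi,\mathcal A)$. Start with $\mathcal F=\emptyset$. For each column and each copy in turn, repeat the following round.

1. Compute the output $g$ for $\mu_{\mathcal F}$ on that copy.
2. For each pair cut by $g$ and not inspected before, inspect whether it is active.
3. Add the active ones to $\mathcal F$ and reveal their signs $\chi_q$.

Move on as soon as a round finds no new active pair. At that moment $g$ cuts no pair of $\mathcal A\setminus\mathcal F$. By Lemma 1.2, it is the output for $\mu_{\mathcal A}$.

Each round makes at most $\Gamma$ inspections, and at most $SB$ rounds find nothing. If at least $Bn/4$ active pairs are found, this therefore happens within the first $\Gamma B(S+n)$ inspections. Successive inspections succeed independently with probability $\theta$, and that many trials have $Bn/32$ successes on average. By Chernoff's bound, fewer than $Bn/4$ signs are revealed, except with probability $\exp(-Bn/4)$.

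*Step 5: The decoder must guess.* Each sign $\chi_q$ governs the $n$ pairs $(q,r)$ of its copy. Call it *poor* if fewer than $\theta n/2$ of them are active. These events are independent, and each has probability at most $\exp(-\theta n/8)\le1/16$. By Hoeffding's inequality, fewer than $Bn/4$ signs are poor, except with probability $\exp(-Bn/16)$. Outside the two exceptional events, at least $Bn/2$ signs are neither revealed nor poor.

Condition on $\mathcal A$ and on the revealed signs. All outputs are now fixed, while the unrevealed signs remain independent and uniform. Flipping a sign changes the class of every center it governs. So, for a sign that is neither revealed nor poor, at least one of its two values makes the decoder's error probabilities at its active centers sum to at least $\theta n/4$. By Hoeffding's inequality, at least $Bn/8$ signs take such a value, except with probability $\exp(-Bn/16)$. The active centers then contribute to the error at least

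$$p\cdot\frac{Bn}8\cdot\frac{\theta n}4=\frac\theta{384L}.$$

This contribution is determined by $(\chi,\mathcal A,N,\tilde N)$. Apply (10), and take a union bound over the ideal schemes. With probability at least

$$1-6\cdot4^B\exp(-Bn/16)-2/\ell\ge0.99$$

over the problem and the sample, every scheme has error at least $\theta/(384L)-1/\ell\ge\theta/(768L)$. The same probability bound then holds for some fixed problem. Since $\Gamma=O(\Lambda^6)$ and $L=O(\Lambda^3)$, this gives (5), with room to spare when $c$ is small. □

***Proof of Corollary 4.1:*** Take $B=Q^a$ and $S=\lfloor Q^{2-\epsilon}\rfloor$. Since $\Lambda\le cQ^{\epsilon/6}$, we have $(Q+S)\Lambda^6\le cQ^2$, and Theorem 4.1 applies. The right side of (5) is at least $1/(Q\Lambda^3)\ge Q^{-3/2}$. The last claim is Proposition 2.1. □
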